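# Weak Widths and Optimal Constants for Sketched Bilinear Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Deb, Li, Shrivastava and Banerjee bounded the uniform deviation of a random bilinear form $\xi^\top M^\top N\xi$ in terms of the operator-norm $\gamma_2$ functionals of the two sets of matrices, up to an unspecified constant. We strengthen their theorem in two ways. First, for matrices with $m$ rows, only the first $O(\log m)$ levels of $\gamma_2$ are needed. All later levels can be replaced by a weak Gaussian width, which can make the bound polynomially smaller. Second, for Gaussian vectors the leading constant is one, and this is optimal. Both statements hold for sums of any number of independent forms. As a consequence, a $b$-dimensional Gaussian sketch distorts inner products between arbitrary sets of unit vectors of widths $w_1,w_2$ by at most $(1+w_1/\sqrt b)(1+w_2/\sqrt b)-1$, up to lower-order corrections to the widths that involve no dimension.

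## 1 Introduction

A sketch replaces $u\in\mathbb R^n$ by a shorter random image $Su\in\mathbb R^b$. The cost of a sketched algorithm grows with $b$, so one wants to know how small $b$ may be. For norms and Gaussian $S$, Gordon's theorem [8] gives an answer that includes the constant. On a set of unit vectors of Gaussian width $w$, squared norms change by at most about $(1+w/\sqrt b)^2-1$.

Sketched regression, federated learning and linear bandits need control of $\langle Su,Sv\rangle-\langle u,v\rangle$, where $u$ and $v$ range over different sets. Deb et al. [6] treat these problems through the random variable
$$\sup_{M\in\mathcal M,\,N\in\mathcal N}\big|\xi^\top M^\top N\xi-\mathbb E\,\xi^\top M^\top N\xi\big|.$$
Their bound extends the quadratic case of Krahmer, Mendelson and Rauhut [10]. It has two sources of loss. The operator-norm $\gamma_2$ functional can overstate the complexity of a set by a power of the dimension. Even when the order is right, as it is for sketches, chaining does not identify the constant.

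Our contributions are as follows.

1. **A smaller complexity.** For all sub-Gaussian vectors with independent coordinates, we replace $\gamma_2$ by a weak width plus a truncated $\gamma_2$ functional (Theorem 3.1). The weak width is necessary for every set.
2. **Optimal constants.** In the Gaussian case, each of the three terms of the bound has coefficient one. None of these coefficients can be lowered (Proposition 3.2).
3. **A dimension-free comparison.** We prove a Gordon-type bound for several vectors, with an error independent of both dimensions of the Gaussian matrix (Theorem 3.5).
4. **Sketches and sums of sketches.** To leading order, Gordon's bound for squared norms also holds for all inner products (Sections 4 and 5).

Appendix A discusses related work.

## 2 Preliminaries

**Notation.** $C$ is an absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|$ for the operator norm. All index sets are nonempty and bounded. The letters $G,G',G_0,H$ denote independent standard Gaussian matrices of the required sizes.

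**Definition 2.1 (Radii).** $d_F(\mathcal A)=\sup_{A\in\mathcal A}|A|$ and $d(\mathcal A)=\sup_{A\in\mathcal A}\|A\|$.

**Definition 2.2 (Truncated $\gamma_2$).** For $q\in[1,\infty]$, let
$$\gamma_2^{\le q}(\mathcal A)=\inf\ \sup_{A\in\mathcal A}\sum_{r\ge0:\ 2^r\le q}2^{r/2}\min_{A'\in\mathcal A_r}\|A-A'\|.$$
The infimum is over admissible sequences, that is, sets $\mathcal A_r\subseteq\mathcal A$ with $\#\mathcal A_0=1$ and $\#\mathcal A_r\le2^{2^r}$. Taking $q=\infty$ gives Talagrand's functional $\gamma_2(\mathcal A)$ for the operator norm [17].

**Definition 2.3 (Widths).** The Gaussian width is $w(\mathcal A)=\mathbb E\sup_{A\in\mathcal A}\langle G,A\rangle$. The *weak width* of $\mathcal A\subseteq\mathbb R^{m\times n}$ is
$$\omega_T(\mathcal A)=\sup\{w(Y\mathcal A):\ Y\in\mathbb R^{T\times m},\ |Y|\le1\}.$$

The width $w(Y\mathcal A)$ depends only on $Y^\top Y$ and increases with it. Hence $\omega_T$ is constant for $T\ge m$, and equals $w$ when $m=1$. It is subadditive under Minkowski sums and unchanged by $\mathcal A\mapsto-\mathcal A$. Generic chaining, the inequality $|YA|\le|Y|\,\|A\|$ and the definitions give
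$$\omega_T(\mathcal A)\lesssim\gamma_2(\mathcal A),\qquad \gamma_2^{\le q}(\mathcal A)\le\gamma_2(\mathcal A),\qquad \gamma_2^{\le q}(\mathcal A)\lesssim\sqrt q\,\operatorname{diam}_{\|\cdot\|}(\mathcal A).\tag{1}$$

**Gaussian concentration.** If $F$ is a $\sigma$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le\sigma^2$ and $\log\mathbb Ee^{t(F-\mathbb EF)}\le t^2\sigma^2/2$. If $F_1,\dots,F_j$ are such functions with means at most $a$, a union bound gives
$$\big\|\max_i(F_i-a)_+\big\|_{L_2}\lesssim\sigma\sqrt{\log 2j}.\tag{2}$$
Only the individual tails are used, so each $F_i$ may satisfy the hypotheses conditionally. We also use Pisier's inequality [16]: for locally Lipschitz $F$ and $p\ge1$,
$$\|F-\mathbb EF\|_{L_p}\lesssim\sqrt p\,\big\||\nabla F|\big\|_{L_p}.\tag{3}$$

## 3 Main Result

**Assumption 1.** The vectors $\xi_1,\dots,\xi_T\in\mathbb R^n$ have jointly independent, centered coordinates of sub-Gaussian norm at most $L$.

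For $\mathcal M,\mathcal N\subseteq\mathbb R^{m\times n}$, put
$$X_{M,N}=\sum_{t=1}^T\big(\xi_t^\top M^\top N\xi_t-\mathbb E\,\xi_t^\top M^\top N\xi_t\big),\qquad C_{\mathcal M,\mathcal N}=\sup_{M\in\mathcal M,N\in\mathcal N}|X_{M,N}|.$$

**Theorem 3.1.** *Let $0<\varepsilon\le1$, $\lambda=m/\varepsilon$ and $q=\min\{\lambda T,\lambda^{22}\}$. For a suitable absolute constant $C$, define*
$$\Gamma(\mathcal A)=(1+\varepsilon)\,\omega_T(\mathcal A)+C\gamma_2^{\le q}(\mathcal A),$$
$$\begin{aligned}
W&=\Gamma(\mathcal M)\Gamma(\mathcal N)+\sqrt T\,\big[\Gamma(\mathcal M)d_F(\mathcal N)+\Gamma(\mathcal N)d_F(\mathcal M)\big],\\
V&=\Gamma(\mathcal M)d(\mathcal N)+\Gamma(\mathcal N)d(\mathcal M)+\sqrt T\min\{d_F(\mathcal M)d(\mathcal N),\ d_F(\mathcal N)d(\mathcal M)\},\\
U&=d(\mathcal M)d(\mathcal N).
\end{aligned}$$
*Under Assumption 1, for all $u>0$,*
$$\mathbb P\big(C_{\mathcal M,\mathcal N}\ge c_1W+u\big)\le2\exp\big(-c_2\min\{u^2/V^2,\ u/U\}\big),$$
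*where $c_1,c_2>0$ depend only on $L$. For standard Gaussian vectors one may take $c_1=1$, and moreover $\mathbb E\sup_{M,N}X_{M,N}\le W$.*

**Remark 3.1.** Theorem 3.1 of [6] is this tail bound for $T=1$, with $\gamma_2$ in place of $\Gamma$ and with $c_1$ unspecified. It follows from ours by (1). For $T=1$ we have $q=m/\varepsilon$, so only about $\log_2(m/\varepsilon)$ chaining levels remain.

The gain can be polynomial. Let $T=\varepsilon=1$, and let $\mathcal M=\mathcal N$ be the operator-norm unit ball of $\mathbb R^{n\times n}$. A volume estimate gives $\gamma_2\gtrsim n$, so the bound of [6] is at least of order $n^2$. In contrast $\Gamma\lesssim\sqrt n$ and $W\lesssim n$, which is the true order for Gaussian vectors.

**Proposition 3.2 (Optimality).** *Let the $\xi_t$ be standard Gaussian.*

*(i) For all $m,T$ and $w_1,w_2>0$ there is a sequence of pairs $(\mathcal M,\mathcal N)$ with weak widths $w_1,w_2$, along which $d_F\to1$ and $\gamma_2^{\le q}\to0$ for both sets and every finite $q$, and*
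$$\mathbb E\sup X_{M,N}\ge w_1w_2+\sqrt{T-1/m}\,(w_1+w_2).$$

*(ii) Let $r=\min\{m,T\}$. For every $\mathcal M$, after appending $r$ zero columns to its elements,*
$$\sup_{|N|\le1}\mathbb E\sup_{M\in\mathcal M}X_{M,N}\ge\frac{T}{\sqrt{T+r+1}}\,\omega_T(\mathcal M).$$

By (i), the bound $W$ is asymptotically attained as $mT\to\infty$ and $\varepsilon\to0$, whatever the relative sizes of its three terms. This includes $T=1$. By (ii), any complexity that could replace $\Gamma$ in the expectation bound, and that vanishes on singletons, is at least $\omega_T/\sqrt3$. The proof is in Appendix C.

### 3.1 Proof of Main Result

Here we derive the Gaussian expectation bound in three steps. Appendix B proves the intermediate results and then the tail bound. Let $G$ have rows $\xi_t^\top$. Then
$$X_{A,B}=\langle GA^\top,GB^\top\rangle-T\langle A,B\rangle.$$
Write $\rho(\mathcal A)=(\mathbb E\sup_{A\in\mathcal A}|GA^\top|^2)^{1/2}$ and $\gamma_{\mathcal A}=\gamma_2^{\le q}(\mathcal A)$.

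**1. Splitting each set into a coarse and a fine part.**

**Lemma 3.3.** *There are a number $\ell$ and, for $\mathcal A\in\{\mathcal M,\mathcal N\}$, sets $\mathcal A^c,\mathcal A^f$ with $\mathcal A\subseteq\mathcal A^c+\mathcal A^f$ and $\mathcal A^f\subseteq\mathcal A-\mathcal A^c$, such that the radii of $\mathcal A^c$ are at most those of $\mathcal A$ and*
$$\#\mathcal A^c\le2^\ell,\qquad\gamma_2(\mathcal A^c)+\sqrt\ell\,d(\mathcal A^f)\lesssim\gamma_{\mathcal A}.\tag{4}$$
*In addition, one of the following holds:*

*(a) $\ell=\lambda T$;*

*(b) $T\ge m$, $\ell\ge\lambda^{18}$, and $d_F(\mathcal A^c)+d_F(\mathcal A^f)\le(1+3\varepsilon)d_F(\mathcal A)$ for both sets.*

By (1) and (4), $\omega_T(\mathcal A^f)\le\omega_T(\mathcal A)+C\gamma_{\mathcal A}$.

**2. Bounding the terms with a coarse factor.** The last part of the next lemma also handles the fine term in case (a).

**Lemma 3.4.** *For $\mathcal A,\mathcal B\subseteq\mathbb R^{m\times n}$ the following hold.*

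*(i) $\mathbb E\sup X_{A,B}\lesssim\gamma_2(\mathcal A)\rho(\mathcal B)+\gamma_2(\mathcal B)\rho(\mathcal A)$, and $\rho(\mathcal A)\le\sqrt T\,d_F(\mathcal A)+C\gamma_2(\mathcal A)$.*

*(ii) If $\#\mathcal B\le2^\ell$ and $\ell\ge m\min\{m,T\}$, then $\mathbb E\sup X_{A,B}\le\big(\omega_T(\mathcal A)+C\sqrt\ell\,d(\mathcal A)\big)\rho(\mathcal B)$.*

*(iii) $\rho(\mathcal A)\le(1+\varepsilon)\omega_T(\mathcal A)+C\sqrt{\lambda T}\,d(\mathcal A)$.*

**3. Bounding the fine term for large $T$.** This step keeps $q$ bounded as $T\to\infty$, which the applications require. It rests on the following comparison.

**Theorem 3.5.** *Let $\Theta$ be a finite set of $n\times k$ matrices with orthonormal columns. Let $\mathcal P$ be a compact convex set of positive semidefinite $k\times k$ matrices of trace at most one. Let $\kappa\ge1$, and let $\phi:\mathbb R^{T\times k}\to\mathbb R$ be a Lipschitz function such that*

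- *for almost every $x$, $\nabla\phi(x)^\top\nabla\phi(x)\preceq P$ for some $P\in\mathcal P$;*
- *$\phi(x)+\kappa|x|^2/(2\sqrt T)$ is convex.*

*Then, for $0<\eta\le1$,*
$$\mathbb E\max_{\theta\in\Theta}\phi(G\theta)\le\mathbb E\phi(G_0)+\max_{P\in\mathcal P}w(\Theta P^{1/2})+3\eta\,w(\Theta)+Ck^3\kappa\eta^{-5}.$$

Applying it to a suitable extension of the inner product gives the next bound.

**Theorem 3.6.** *Let $T\ge m$ and $\Omega(\mathcal A)=(1+C\varepsilon)\omega_T(\mathcal A)+C\lambda^9d(\mathcal A)$. Then $\rho(\mathcal A)\le(1+C\varepsilon)\sqrt T\,d_F(\mathcal A)+\Omega(\mathcal A)$, and*
$$\mathbb E\sup X_{A,B}\le\Omega(\mathcal A)\Omega(\mathcal B)+\sqrt T\,\big[\Omega(\mathcal A)d_F(\mathcal B)+\Omega(\mathcal B)d_F(\mathcal A)\big].$$

We now combine the steps. Put $\Gamma_{\mathcal A}=(1+C\varepsilon)\omega_T(\mathcal A)+C\gamma_{\mathcal A}$ with $C$ large. Bilinearity splits $X_{M,N}$ into four terms. By Lemma 3.4(i),(ii), the three terms with a coarse factor contribute at most
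$$\Gamma_{\mathcal M}\big(\sqrt T\,d_F(\mathcal N^c)+C\gamma_{\mathcal N}\big)+\Gamma_{\mathcal N}\big(\sqrt T\,d_F(\mathcal M^c)+C\gamma_{\mathcal M}\big).$$
In case (a), Cauchy–Schwarz and Lemma 3.4(iii) bound the fourth term by
$$\rho(\mathcal M^f)\rho(\mathcal N^f)+Tm\,d(\mathcal M^f)d(\mathcal N^f)\le\Gamma_{\mathcal M}\Gamma_{\mathcal N}.$$
In case (b), Theorem 3.6 bounds it by
$$\Gamma_{\mathcal M}\Gamma_{\mathcal N}+\sqrt T\,\big[\Gamma_{\mathcal M}d_F(\mathcal N^f)+\Gamma_{\mathcal N}d_F(\mathcal M^f)\big].$$
In both cases the total is at most $W$ evaluated with $(1+3\varepsilon)\Gamma_{\mathcal A}+C\gamma_{\mathcal A}$ in place of $\Gamma(\mathcal A)$.

Finally, run the argument with a small constant multiple of $\varepsilon$. This multiplies $q$ by at most a constant. It therefore multiplies $\gamma_2^{\le q}$ by at most a constant, as one sees by repeating the last set of an admissible sequence. Hence $\mathbb E\sup X_{M,N}\le W$.

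## 4 Applications

### 4.1 Johnson–Lindenstrauss for Inner Products

Let $\mathcal U,\mathcal V$ be arbitrary subsets of the unit ball of $\mathbb R^n$. For $\varepsilon,\delta\in(0,1]$, put
$$\bar w_{\mathcal U}=(1+\varepsilon)w(\mathcal U)+C\big(\varepsilon^{-11}+\sqrt{\log(2/\delta)}\big),$$
and define $\bar w_{\mathcal V}$ likewise.

**Proposition 4.1.** *If $S\in\mathbb R^{b\times n}$ has independent $N(0,1/b)$ entries, then with probability at least $1-\delta$,*
$$\sup_{u\in\mathcal U,v\in\mathcal V}|\langle Su,Sv\rangle-\langle u,v\rangle|\le\Big(1+\frac{\bar w_{\mathcal U}}{\sqrt b}\Big)\Big(1+\frac{\bar w_{\mathcal V}}{\sqrt b}\Big)-1.$$

*Proof.* Take $m=1$ and $T=b$ in Theorem 3.1, so that the left side is $C_{\mathcal M,\mathcal N}/b$. Here $\omega_T=w$, all radii are at most one, and $\gamma_2^{\le q}\lesssim\varepsilon^{-11}$. Thus
$$W+C\big(V\sqrt{\log(2/\delta)}+U\log(2/\delta)\big)\le\bar w_{\mathcal U}\bar w_{\mathcal V}+\sqrt b\,(\bar w_{\mathcal U}+\bar w_{\mathcal V}).\qquad\square$$

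### 4.2 The Sketching Dimension

By Proposition 4.1, the distortion is at most $\Delta$ once
$$b\ge(1+\Delta)\,(\bar w_{\mathcal U}+\bar w_{\mathcal V})^2/\Delta^2.$$
Proposition 3.2(i) shows that the leading constant is optimal in the worst case.

For comparison, one can apply Gordon's theorem to $u\pm v$ and polarize. For orthogonal unit vectors from sets of equal width $w$, this gives first-order distortion $2\sqrt2\,w/\sqrt b$. Our bound is $2w/\sqrt b$, which halves the sufficient dimension.

## 5 Sum of Random Quadratic Forms

Theorem 5.1 of [6] treats sums by multiplying all three parameters by $\sqrt T$. Applying their main theorem to block-diagonal matrices already confines this factor to the Frobenius terms. Theorem 3.1 adds the smaller complexity and the exact coefficients.

For example, their bandit analysis involves independent Gaussian sketches $S_1,\dots,S_T$ of dimension $b$. Stack these into one sketch with $bT$ rows and apply Proposition 4.1. With probability at least $1-\delta$,
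$$\sup_{u\in\mathcal U,v\in\mathcal V}\Big|\sum_{t=1}^Tu^\top(S_t^\top S_t-I)v\Big|\le\sqrt{\frac Tb}\,(\bar w_{\mathcal U}+\bar w_{\mathcal V})+\frac{\bar w_{\mathcal U}\bar w_{\mathcal V}}b.$$

## 6 Conclusion

Operator-norm chaining is needed only at coarse scales. At finer scales, weak widths control the bilinear form, with the best possible constants in the Gaussian case. The constant one is proved only for Gaussian vectors, and the exponent $22$ has not been optimized. The sharpness of the full bound is a worst-case statement, and a particular pair of sets may deviate less.

## Appendix A: Related Works

**Chaos processes.** Lee and Junge [12] obtained a bilinear version of [10] by polarization, and [6] gives a bound in products of the two complexities. Lemma 3.4(i) is the argument of [10, 6], repeated for completeness. Cutting a chain at a level set by a dimension is a standard device; see [7]. For $T=1$, the weak width is essentially the parameter in Maurer's chain rule [13]. It also appears in the Banach-space Hanson–Wright bound conjectured in [1] and proved in [5]. That bound controls moments in terms of the expected supremum, which is the quantity estimated here.

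**Sharp Gaussian comparison.** Han [9] used Gordon's min-max theorem to find the optimal constants for Gaussian sample covariance. This is the case of Proposition 4.1 in which $\mathcal U=\mathcal V$ is an ellipsoid, and there his remainder is smaller than ours.

The closest results to Theorem 3.5 are the matrix versions of Gordon's theorem in [2, 3]. In particular, [2] proves an asymptotic inequality without convexity, and meets the same kind of pairing of overlap matrices as in (7) below. To our knowledge, these works do not give an error independent of both $n$ and $T$. We need such an error because $w\ll\sqrt b$ in the Johnson–Lindenstrauss regime. We do not use their results.

**Spin glasses.** Asymptotic symmetry of overlap matrices is known from Panchenko's synchronization argument [15]. Lemma B.1 is a quantitative statement in that spirit, proved by integration by parts. Choosing the external field along the interpolation is an idea from [4], and differentiating at a contact point is used in [14].

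## Appendix B: Detailed Proof of Main Result

### B.1 The Splitting (Lemma 3.3)

For each set, choose an admissible sequence within a factor two of the infimum defining $\gamma_{\mathcal A}$. Given $1\le\ell\le q$, put $j=\lfloor\log_2\ell\rfloor$ and
$$\mathcal A^c=\mathcal A_j,\qquad\mathcal A^f=\{A-\pi_jA:A\in\mathcal A\},$$
where $\pi_jA$ is a nearest point of $\mathcal A_j$. Then $d(\mathcal A^f)\le3\gamma_{\mathcal A}/\sqrt\ell$. Replacing each $\mathcal A_r$, $r<j$, by its nearest points in $\mathcal A_j$ shows that $\gamma_2(\mathcal A^c)\le4\gamma_{\mathcal A}$. So (4) holds.

If $q=\lambda T$, take $\ell=q$, which gives (a).

Otherwise $q=\lambda^{22}$ and $T\ge m$. For each set, the inequalities $\lambda^{i-1}d_F(\mathcal A)<\gamma_{\mathcal A}<\lambda^id_F(\mathcal A)$ hold for at most one $i\in\{9,10,11\}$. Choose $i$ for which they hold for neither set, and put $\ell=\lambda^{2i}$.

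- If $\gamma_{\mathcal A}\le\lambda^{i-1}d_F(\mathcal A)$, the splitting above has $d_F(\mathcal A^f)\le\sqrt m\,d(\mathcal A^f)\le3\varepsilon d_F(\mathcal A)$.
- If $\gamma_{\mathcal A}\ge\lambda^id_F(\mathcal A)$, use $\mathcal A^c=\{0\}$ and $\mathcal A^f=\mathcal A$ instead. Then (4) holds because $d\le d_F$.

This gives (b). $\square$

### B.2 The Coarse Terms (Lemma 3.4)

For any family of pairs $(A,B)$,
$$\mathbb E\sup X_{A,B}\le2\,\mathbb E\sup\langle G'A^\top,GB^\top\rangle.\tag{5}$$
To see this, replace the mean by an independent copy using Jensen's inequality, and then rotate $(G,G')$ by $45^\circ$.

**(i)** We may assume that the sets are finite. Take nearly optimal admissible sequences, and let $\Delta_r=\pi_r-\pi_{r-1}$. The variable $\langle G'A^\top,GB^\top\rangle$ equals a fixed centered variable plus
$$\sum_{r\ge1}\langle G'(\Delta_rA)^\top,G(\pi_rB)^\top\rangle+\sum_{r\ge1}\langle G'(\pi_{r-1}A)^\top,G(\Delta_rB)^\top\rangle.$$
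Given $G$, level $r$ of the first sum involves at most $2^{3\cdot2^r}$ centered Gaussians. Their standard deviations are at most $\|\Delta_rA\|\sup_B|GB^\top|$. A union bound over all levels shows that the expected supremum of this sum is at most $C\gamma_2(\mathcal A)\rho(\mathcal B)$. The second sum is symmetric.

Taking $\mathcal B=\mathcal A$ gives $\rho(\mathcal A)^2\le Td_F(\mathcal A)^2+C\gamma_2(\mathcal A)\rho(\mathcal A)$, and the bound on $\rho$ follows.

**(ii)** Let $\Pi_B$ be the orthogonal projection onto the row space of $B$. Put $Y_B=GB^\top/|GB^\top|$, with $Y_0=0$. We split $A=A\Pi_B^\perp+A\Pi_B$. First,
$$X_{A\Pi_B^\perp,B}=|GB^\top|\,\langle G\Pi_B^\perp,Y_BA\rangle,$$
and $G\Pi_B^\perp$ is independent of $Y_B$. Given $Y_B$, the supremum over $A$ of the last inner product is $d(\mathcal A)$-Lipschitz. By Jensen's inequality, its mean is at most $\omega_T(\mathcal A)$. So (2) and Cauchy–Schwarz give the claimed bound for this part.

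For the other part, use (5) and
$$\langle G'\Pi_BA^\top,GB^\top\rangle\le d(\mathcal A)\,|GB^\top|\,\|\Pi_BG'^\top Y_B\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. Given $G$, the matrix $\Pi_BG'^\top Y_B$ has rank at most $\min\{m,T\}$ and mean squared Frobenius norm at most $m$. Its nuclear norm therefore has mean at most $\sqrt\ell$. It is also $1$-Lipschitz in $G'$. By (2), this part contributes at most $C\sqrt\ell\,d(\mathcal A)\rho(\mathcal B)$.

**(iii)** The unit sphere of $\mathbb R^{T\times m}$ has an $\varepsilon/2$-net of size at most $e^{4\lambda T}$. With $Y$ ranging over this net,
$$\sup_A|GA^\top|\le(1+\varepsilon)\max_Y\sup_A\langle G,YA\rangle.$$
Apply (2). $\square$

### B.3 The Comparison (Theorem 3.5)

For a finite family of random variables $(Z_\theta)$ and $\nu\ge1$, put
$$f=\frac1\nu\log\sum_\theta e^{\nu Z_\theta},\qquad p_\theta=e^{\nu(Z_\theta-f)},\qquad\mathbb E_f\,h_{\theta,\theta'}=\frac{\mathbb E\big[e^f\sum_{\theta,\theta'}p_\theta p_{\theta'}h_{\theta,\theta'}\big]}{\mathbb Ee^f}.$$

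**Lemma B.1 (Antisymmetric overlaps).** *Let the $Z_\theta$ be smooth functions of a standard Gaussian vector $g\in\mathbb R^D$, with bounded derivatives of every positive order. Suppose $|\nabla Z_\theta|\le\sigma$ and $\nabla^2Z_\theta\succeq-rI$, where $r\ge0$. Then every antisymmetric $J$ satisfies*
$$\nu\,\mathbb E_f\langle J\nabla Z_\theta,\nabla Z_{\theta'}\rangle^2\le6\|J\|^2\big((1+r)\sigma^2+r^2D\big).$$

*Proof.* Assume $\|J\|=1$. Under the weights $p_\theta$, the vector $\nabla Z_\theta$ has mean $v=\nabla f$ and some covariance $\Sigma$. Put $K=\nabla^2f$ and $A=K+rI$, so that $A\succeq\nu\Sigma$. Since $\langle Jv,v\rangle=0$,
$$\nu\sum_{\theta,\theta'}p_\theta p_{\theta'}\langle J\nabla Z_\theta,\nabla Z_{\theta'}\rangle^2=\nu\operatorname{tr}(J^\top\Sigma J\Sigma)+2\nu\langle Jv,\Sigma Jv\rangle\le2S,$$
where $S=\operatorname{tr}(J^\top AJA)+\langle Jv,AJv\rangle$.

For a vector field $\Phi$ with Jacobian $\Phi'$, two integrations by parts give the classical identity
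$$\mathbb E(\langle g,\Phi\rangle-\operatorname{div}\Phi)^2=\mathbb E|\Phi|^2+\mathbb E\operatorname{tr}(\Phi'\Phi').$$
Take $\Phi=e^{f/2}Jv$, so that $\Phi'=e^{f/2}J(K+\frac12vv^\top)$. The left side is nonnegative, hence
$$\mathbb E_f\big[\operatorname{tr}(J^\top KJK)+\langle Jv,KJv\rangle\big]\le\sigma^2.$$
Substituting $K=A-rI$ yields $\mathbb E_fS\le(1+r)\sigma^2+2r\,\mathbb E_f\operatorname{tr}A$.

Integration by parts also gives
$$\mathbb E_f|g|^2=D+\mathbb E_f\langle g,v\rangle,\qquad\mathbb E_f\operatorname{tr}K=\mathbb E_f\big[\langle g,v\rangle-|v|^2\big].$$
The first identity implies $(\mathbb E_f|g|^2)^{1/2}\le\sqrt D+\sigma$. The second then implies $\mathbb E_f\operatorname{tr}A\le rD+\sigma\sqrt D+\sigma^2$. Therefore $\mathbb E_fS\le(2+3r)\sigma^2+3r^2D$. $\square$

*Proof of Theorem 3.5.* The set of $Y$ with $Y^\top Y\preceq P$ for some $P\in\mathcal P$ is compact and convex. After mollifying, we may therefore assume that $\phi$ is smooth with bounded derivatives of every positive order. Note that $\phi$ is $1$-Lipschitz.

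Put $\mathcal Q=\mathcal P+\eta^2I$ and $\bar\omega=\max_{P\in\mathcal Q}w(\Theta P^{1/2})$. Splitting a Gaussian matrix into two independent summands, and using $P\preceq I$ on $\mathcal P$, gives
$$(1+\eta)\bar\omega\le\max_{P\in\mathcal P}w(\Theta P^{1/2})+3\eta\,w(\Theta).\tag{6}$$
Shift an operator-norm $\eta^2$-net of $\mathcal P$ by $\eta^2I$. This gives a set $\mathcal Q_0\subseteq\mathcal Q$ of size at most $(3/\eta^2)^{k^2}$, such that every element of $\mathcal P$ is dominated by an element of $\mathcal Q_0$.

**The interpolation.** For $\tau\in[0,1]$ and $B\in\mathbb R^{k\times k}$, let
$$x_\theta=\sqrt\tau\,G\theta+\sqrt{1-\tau}\,G_0,\qquad Y_\theta=\nabla\phi(x_\theta),\qquad Z_\theta=\phi(x_\theta)+\langle H,\theta B\rangle.$$
Fix $\nu\ge\max\{1,\log\#\Theta\}$ and define $f=f_B$ as above. Then
$$\max_\theta Z_\theta\le f\le1+\sum_\theta p_\theta Z_\theta.$$
The number $F(\tau,R)=\log\mathbb Ee^f$ depends on $B$ only through $R=BB^\top$. By Jensen's inequality it increases with $R$.

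Each $x_\theta$ is standard Gaussian for every $\tau$. Hence only pairs $\theta\ne\theta'$ contribute to the Gaussian interpolation formula, which gives
$$\partial_\tau F=\frac{\nu-1}2\,\mathbb E_f\langle Y_\theta^\top Y_{\theta'},\,I-\theta^\top\theta'\rangle.\tag{7}$$
Put $\Delta=(\theta-\theta')^\top(\theta-\theta')$, and let $E$ range over the matrices $e_ae_b^\top-e_be_a^\top$ with $a<b$. Separating symmetric and antisymmetric parts gives
$$\partial_\tau F=\underbrace{\frac{\nu-1}4\,\mathbb E_f\langle Y_\theta^\top Y_{\theta'},\Delta\rangle}_{\mathrm I}-\underbrace{\frac{\nu-1}4\sum_E\mathbb E_f\big[\langle Y_\theta E,Y_{\theta'}\rangle\langle\theta E,\theta'\rangle\big]}_{\mathrm{II}}.$$

**Choosing the field.** Put $\Lambda=\bar\omega/2+k+1$ and
$$\Psi(\tau)=\max\{F(\tau,R)-\Lambda s:\ s\ge\eta,\ R\in s\mathcal Q\}.$$
For $R\in s\mathcal Q$, the variable $\max_\theta\langle H,\theta B\rangle$ has mean at most $\sqrt s\,\bar\omega\le(1+s)\bar\omega/2$. Its squared Lipschitz constant is at most $\operatorname{tr}R\le2ks$. Hence
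$$F(\tau,R)-\Lambda s\le1+\log\mathbb Ee^{\max_\theta\phi(x_\theta)}+\bar\omega/2-s.$$
The maximum is thus attained in a compact set that does not depend on $\tau$. Concentration at $\tau=0$ and Jensen's inequality at $\tau=1$ give
$$\Psi(0)\le\mathbb E\phi(G_0)+\tfrac32+\tfrac{\bar\omega}2,\qquad\Psi(1)\ge\mathbb E\max_\theta\phi(G\theta)-\eta\Lambda.\tag{8}$$
By (7), $\Psi$ is Lipschitz. At each point of differentiability, $\Psi'(\tau)=\partial_\tau F(\tau,R)$ for any maximizer $(s,R)$. Fix such $\tau\in(0,1)$ and $(s,R)$, and take $B=R^{1/2}$. Note that $R\succeq s\eta^2I\succeq\eta^3I$.

**Bounding I.** Let $P_\theta$ be the first element of $\mathcal Q_0$ that dominates $Y_\theta^\top Y_\theta$. It does not depend on $H$. Since $\Delta\succeq0$, Cauchy–Schwarz and symmetry give $\mathrm I\le\frac{\nu-1}4\mathbb E_f\langle P_\theta,\Delta\rangle$. Integration by parts in $H$ gives
$$\chi:=\mathbb E_f\langle H,\theta P_\theta B^{-1}\rangle=\mathbb E_f\Big[\operatorname{tr}P_\theta+\frac{\nu-1}2\langle P_\theta,\Delta\rangle\Big]\ge2\,\mathrm I.$$
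Let $\delta=\eta^4$. Pointwise,
$$f_B+\delta\sum_\theta p_\theta\langle H,\theta P_\theta B^{-1}\rangle\le1+\max_{P\in\mathcal Q_0}f_{B+\delta PB^{-1}}.$$
Exponentiate, take expectations, and apply Jensen's inequality under the density proportional to $e^{f_B}$. This gives
$$F(\tau,R)+\delta\chi\le1+\log\#\mathcal Q_0+\max_{P\in\mathcal Q_0}F(\tau,R+2\delta P+\delta^2PR^{-1}P).$$
Since $\|P\|\le2$, the last matrix is dominated by $R+hP$, where $h=2\delta(1+\eta)$. By convexity $R+hP\in(s+h)\mathcal Q$. The maximality of $(s,R)$ now gives $F(\tau,R+hP)\le F(\tau,R)+h\Lambda$. Therefore
$$\mathrm I\le\chi/2\le(1+\eta)\Lambda+Ck^2\eta^{-5}.$$

**Bounding II.** We apply Lemma B.1 twice, each time conditioning on the other Gaussian matrices. Its bound is deterministic, so it survives averaging over them.

In the variable $G_0$, take $J:Y\mapsto YE$, $\sigma^2=1-\tau$, $r=(1-\tau)\kappa/\sqrt T$ and $D=Tk$. The gradients are $\sqrt{1-\tau}\,Y_\theta$, so
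$$\nu\,\mathbb E_f\langle Y_\theta E,Y_{\theta'}\rangle^2\le18k\kappa^2/(1-\tau).$$
In the variable $H$, take $J:X\mapsto XB^{-1}EB^{-1}$, $\sigma^2=2ks$ and $r=0$. The gradients are $\theta B$, and $\|J\|\le(s\eta^2)^{-1}$, so
$$\nu\,\mathbb E_f\langle\theta E,\theta'\rangle^2\le12k\eta^{-5}.$$
By Cauchy–Schwarz, $|\mathrm{II}|\le2k^3\kappa\eta^{-5/2}(1-\tau)^{-1/2}$.

Integrating the two bounds gives $\Psi(1)-\Psi(0)\le(1+\eta)\Lambda+Ck^3\kappa\eta^{-5}$. Together with (8),
$$\mathbb E\max_\theta\phi(G\theta)\le\mathbb E\phi(G_0)+(1+\eta)\bar\omega+Ck^3\kappa\eta^{-5}.$$
Now apply (6). $\square$

### B.4 The Fine Term (Theorem 3.6)

By approximation and scaling, assume that $\mathcal A,\mathcal B$ are finite with Frobenius radii at most one. Put
$$k=2m,\quad\zeta=\varepsilon/m,\quad K=m^8\varepsilon^{-9},\quad w_1=\omega_T(\mathcal A)+\sqrt{3k},\quad w_2=\omega_T(\mathcal B)+\sqrt{3k}.$$
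Every set satisfies $Kd_F\le\lambda^9d$. It therefore suffices to prove the normalized bounds with $K$ in place of $\lambda^9d$.

**Equalizing Gram matrices.** For a pair $i=(A,B)$, let $Q_i$ be the Gram matrix of the columns of $[A^\top,B^\top]$. Take an operator-norm $\zeta$-net of these matrices and add $2\zeta I$ to each of its points. This divides the pairs into at most $(5/\zeta)^{k^2}$ classes. Each class has a matrix $Q\preceq4I$ with $\zeta I\preceq Q-Q_i\preceq3\zeta I$ for all its members.

Append the $k$ rows of $(Q-Q_i)^{1/2}$ to $[A^\top,B^\top]$. The result $[A_i^\top,B_i^\top]$ has Gram matrix $Q$, and $|A_i|^2,|B_i|^2\le1+3\varepsilon$. Each appended block has Frobenius norm at most $\sqrt3$. By Cauchy–Schwarz, the families $\{A_i\}$ and $\{B_i\}$ have weak widths at most $w_1$ and $w_2$.

Append $k$ independent Gaussian columns to $G$, and put $a_i=GA_i^\top$ and $b_i=GB_i^\top$. Averaging over the new columns turns $a_i$ into the original $GA^\top$. It turns $\langle a_i,b_i\rangle-\mathbb E\langle a_i,b_i\rangle$ into $X_{A,B}$. By Jensen's inequality, it suffices to bound the enlarged process.

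**A bound for Lipschitz functions.** Let $\psi(a,b)$ be $\sigma_1$-Lipschitz in $a$ and $\sigma_2$-Lipschitz in $b$, and put $\sigma=\sigma_1+\sigma_2$. Suppose that $\psi+\sigma|\cdot|^2/(2\varepsilon\sqrt T)$ is convex. We claim that
$$\mathbb E\max_i\big[\psi(a_i,b_i)-\mathbb E\psi(a_i,b_i)\big]\le\sigma_1w_1+\sigma_2w_2+C\sigma\big(\varepsilon(w_1+w_2)+K\big).\tag{9}$$
On one class, apply Theorem 3.5 with $\Theta=\{[A_i^\top,B_i^\top]Q^{-1/2}\}$, $\phi(x)=\psi(xQ^{1/2})/(2\sigma)$, $\kappa=2/\varepsilon$ and
$$\mathcal P=\big\{Q^{1/2}PQ^{1/2}/(4\sigma^2):\ P\succeq0,\ \operatorname{tr}P_{11}\le\sigma_1^2,\ \operatorname{tr}P_{22}\le\sigma_2^2\big\}.$$
Here $P_{11},P_{22}$ are the diagonal $m\times m$ blocks.

The two row blocks of $P^{1/2}$ have Frobenius norms at most $\sigma_1$ and $\sigma_2$. Since $T\ge m$, it follows that
$$w\big(\{[A_i^\top,B_i^\top]P^{1/2}\}\big)\le\sigma_1w_1+\sigma_2w_2.$$
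Similarly, $Q\succeq\zeta I$ gives $w(\Theta)\le\sqrt{m/\zeta}\,(w_1+w_2)$. The choice $\eta=\varepsilon^{3/2}/m$ proves (9) on each class. By (2), taking the maximum over classes costs $C\sigma k\sqrt{\log(5/\zeta)}\lesssim\sigma K$. This proves (9).

Take $\mathcal B=\{0\}$ and $\psi=|a|$ in (9), and use the variance bound. This gives
$$\rho(\mathcal A)\le(1+C\varepsilon)\big(\sqrt T+\omega_T(\mathcal A)\big)+CK,\tag{10}$$
which is the first assertion.

**Extending the inner product.** By symmetry, assume $w_2\le w_1$. Let $\alpha=\sqrt{(1+3\varepsilon)T}$ and $\beta=\mathbb E\max_i|b_i|$. Define
$$h(a)=\max_{|y|\le\alpha}\big(\langle y,a\rangle-\tfrac12|y|^2\big),\qquad\psi(a,b)=\max_{|z|\le\beta+\varepsilon\alpha}\Big[\langle z,a\rangle-\varepsilon h\Big(\frac{z-b}\varepsilon\Big)\Big]-\varepsilon h(a).$$
The gradient of $h$ is the projection onto the ball of radius $\alpha$. So $\psi$ has Lipschitz constants $\sigma_1=\beta+2\varepsilon\alpha$ and $\sigma_2=\alpha$, and $\psi+|\cdot|^2/(2\varepsilon)$ is convex. Since $\sigma\ge\sqrt T$, (9) applies.

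If $|a|\le\alpha$, choosing $y=a$ in the definition of $h((z-b)/\varepsilon)$ shows that $\psi(a,b)\le\langle a,b\rangle$. If $|b|\le\beta$, choosing $z=b+\varepsilon\nabla h(a)$ shows that $\psi(a,b)\ge\langle a,b\rangle$. Projecting onto these balls gives, for all $a,b$,
$$-(\alpha+|a|)(|b|-\beta)_+\le\psi(a,b)-\langle a,b\rangle\le(\sigma_1+|b|)(|a|-\alpha)_+.$$
The variables $|a_i|$ and $\max_i|b_i|$ have variance at most $4$, and $\mathbb E|a_i|^2,\mathbb E|b_i|^2\le\alpha^2$. By Cauchy–Schwarz, replacing $\psi$ by the inner product in (9) therefore costs at most $2\sigma+2(\alpha+\rho(\{A_i\}))$.

After rescaling, (10) applies to the enlarged families. It gives
$$\sigma_1\le(1+C\varepsilon)(\sqrt T+w_2)+CK,\qquad\rho(\{A_i\})\lesssim\sqrt T+w_1+K.$$
Using $w_2\le w_1$, we conclude that
$$\mathbb E\sup X_{A,B}\le(1+C\varepsilon)\big[w_1w_2+\sqrt T(w_1+w_2)\big]+CK(\sqrt T+w_1+w_2+K).$$
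This is at most $\Omega_1\Omega_2+\sqrt T(\Omega_1+\Omega_2)$ with $\Omega_j=(1+C\varepsilon)w_j+CK$. Since $\sqrt{3k}\lesssim K$, the theorem follows. $\square$

### B.5 The Tail Bound

**The gradient.** We first show that $\rho(\mathcal M^\top\mathcal N)\lesssim V$, where $\mathcal M^\top\mathcal N=\{M^\top N\}$. By subadditivity, it suffices to treat $\mathcal A^\top\mathcal B$ for $\mathcal A\in\{\mathcal M^c,\mathcal M^f\}$ and $\mathcal B\in\{\mathcal N^c,\mathcal N^f\}$.

Suppose both sets are coarse. Products of admissible sequences give
$$\gamma_2(\mathcal A^\top\mathcal B)\lesssim\gamma_2(\mathcal A)d(\mathcal B)+\gamma_2(\mathcal B)d(\mathcal A),$$
and Lemma 3.4(i) gives the claim.

For the other three pairs, Lemma 3.3 gives $d(\mathcal A)\big(\omega_T(\mathcal B)+\sqrt\ell\,d(\mathcal B)\big)\lesssim V$. In case (a), combine $\rho(\mathcal A^\top\mathcal B)\le d(\mathcal A)\rho(\mathcal B)$ with Lemma 3.4(iii).

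In case (b), note that $|GB^\top A|=|G(SB)^\top|$ for $S=(AA^\top)^{1/2}$. This matrix lies in the symmetric convex set
$$\mathcal K=\{S\in\mathbb R^{m\times m}:\ \|S\|\le d(\mathcal A),\ |S|\le d_F(\mathcal A)\}.$$
At the cost of a factor two, restrict $S$ to a $1/2$-net of $\mathcal K$ in its own norm, of size at most $5^{m^2}$. For each such $S$, Theorem 3.6 gives $\rho(S\mathcal B)\lesssim V$. By (2), the maximum over the net adds $Cm\,d(\mathcal A)d(\mathcal B)\lesssim V$. This proves the claim, and by symmetry $\rho(\mathcal N^\top\mathcal M)\lesssim V$ as well.

**Gaussian vectors.** Let $Z_\pm=\sup(\pm X_{M,N})$. Section 3.1, applied to $\pm\mathcal N$, gives $\mathbb EZ_\pm\le W$. Moreover,
$$|\nabla Z_\pm|\le\sup_{M,N}|G(M^\top N+N^\top M)|.$$
The right side is $2U$-Lipschitz and has mean at most $CV$. By (3),
$$\|Z_\pm-\mathbb EZ_\pm\|_{L_p}\lesssim\sqrt p\,V+pU.$$
Since $C_{\mathcal M,\mathcal N}=\max\{Z_+,Z_-\}$, Markov's inequality gives the tail bound with $c_1=1$. We also obtain $\|C_{\mathcal M,\mathcal N}\|_{L_p}\lesssim W+\sqrt p\,V+pU$.

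**Sub-Gaussian vectors.** Let $\xi$ be one coordinate, and let $g,g'$ be independent standard Gaussians. For every convex $\varphi$,
$$\mathbb E\varphi(\xi)\le\mathbb E\varphi(CLg),\qquad\mathbb E\varphi(\xi^2-\mathbb E\xi^2)\le\mathbb E\varphi\big(CL^2(g^2-g'^2)\big).\tag{11}$$
These follow from symmetrization and the comparison behind [11, Lemma 4.6]: if $y,z$ are symmetric, $c\ge1$, and $\mathbb P(|y|>t)\le c\,\mathbb P(|z|>t)$ for all $t$, then $\mathbb E\varphi(y)\le\mathbb E\varphi(cz)$.

Split each $X_{M,N}$ into its diagonal and off-diagonal parts. The off-diagonal part is affine in each coordinate. The diagonal part is linear in the centered squares. Applying (11) one coordinate at a time bounds the $L_p$ norm of the absolute supremum of each part by $CL^2$ times its Gaussian counterpart.

For Gaussian vectors, the diagonal part is the conditional expectation of $X_{M,N}$ given the absolute values of the coordinates. Both Gaussian counterparts are therefore at most twice the Gaussian value of $\|C_{\mathcal M,\mathcal N}\|_{L_p}$. Hence, under Assumption 1,
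$$\|C_{\mathcal M,\mathcal N}\|_{L_p}\lesssim L^2(W+\sqrt p\,V+pU).$$
Markov's inequality completes the proof of Theorem 3.1. $\square$

## Appendix C: Optimality (Proposition 3.2)

**(i)** Let $g$ be standard Gaussian in $\mathbb R^D$, and put $\delta_j=w_j/\mathbb E|g|$. For unit vectors $x,y\in\mathbb R^D$, let
$$M_x=\big[m^{-1/2}I_m,\ \delta_1x^\top\otimes I_m,\ 0\big],\qquad N_y=\big[m^{-1/2}I_m,\ 0,\ \delta_2y^\top\otimes I_m\big].$$
The two sets have weak widths $w_j$, squared Frobenius radii $1+m\delta_j^2$, and operator diameters $2\delta_j$. As $D\to\infty$, the stated limits follow from (1).

With independent Gaussian $T\times m$ blocks $G_0,G_l,G_l'$, we have
$$GM_x^\top=m^{-1/2}G_0+\delta_1\sum_lx_lG_l,\qquad GN_y^\top=m^{-1/2}G_0+\delta_2\sum_ly_lG_l'.$$
Put $Y=G_0/|G_0|$. Choose $x$ in the direction of $(\langle G_l,Y\rangle)_l$, and $y$ in the direction of $(\langle G_l',Y\rangle)_l$. Given $G_0$, the two displayed matrices are independent with means $(m^{-1/2}|G_0|+w_j)Y$. Since $\langle M_x,N_y\rangle=1$,
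$$\mathbb E\sup X_{M,N}\ge w_1w_2+m^{-1/2}\,\mathbb E|G_0|\,(w_1+w_2).$$
The variance bound gives $\mathbb E|G_0|\ge\sqrt{mT-1}$.

**(ii)** For $Y\in\mathbb R^{r\times m}$ with $|Y|\le1$, take $N=[0,Y^\top]$. Let $G'\in\mathbb R^{T\times r}$ consist of the new Gaussian columns, and put $S=(G'^\top G')^{1/2}$. Rotation invariance gives $\mathbb ES=cI$ for some $c>0$. By convexity,
$$\mathbb E\sup_MX_{M,N}=\mathbb E\,w(SY\mathcal M)\ge c\,w(Y\mathcal M).$$
We have $\mathbb E\operatorname{tr}S^2=rT$ and $\mathbb E\operatorname{tr}S^4=rT(T+r+1)$. Hölder's inequality therefore gives $c\ge T/\sqrt{T+r+1}$. Taking the supremum over $Y$ finishes the proof. $\square$
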